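# PAC learnability of polynomials is independent of ZFC: a problem by Pestov

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming Martin's Axiom, Pestov proved that a concept class is PAC learnable under non-atomic measures exactly when its VC dimension modulo countable sets is finite. He asked whether the axiom can be dropped for image admissible Souslin classes. We show that it cannot. Learnability of the class formed by the graphs of real polynomials and their complements is independent of ZFC, and so is learnability of polynomial functions under the uniform distribution. For classes definable in o-minimal structures, the role of the axiom reduces to one application of Fubini's theorem: the criterion holds in ZFC if confidence is computed by an iterated integral. For definable classes of curves, a new geometric parameter determines exactly when ordinary PAC learnability needs an extra axiom. As a consequence, ZFC proves that a single map recovers every polynomial $f$ from the triple $(t,f(t),f'(t))$, for all but countably many $t$.

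## 1. Introduction

For a concept class satisfying the usual measurability conditions, distribution-free PAC learnability is decided by the VC dimension [5], and set theory plays no part. Vidyasagar [20, Problem 12.8] asked for a corresponding criterion when only non-atomic distributions are allowed.

Pestov [17] gave one. Say that $\mathscr C$ *shatters* sets $A_1,\dots,A_n$ if, for each $J\subseteq\{1,\dots,n\}$, some concept contains the $A_i$ with $i\in J$ and misses the others. Let $\mathrm{VC}(\mathscr C\bmod\omega_1)$ be the supremum of those $n$ for which $\mathscr C$ shatters $n$ uncountable sets. Under Martin's Axiom (MA), a class of Borel subsets of a standard Borel space is PAC learnable under non-atomic measures if and only if this number is finite [17, Theorem 1.1].

That theorem assumes nothing about the measurability of the class as a whole, and MA looks like the price of this generality. The first open problem in [17] asks whether MA can be dropped for image admissible Souslin classes. These include all classes indexed by a standard Borel space with a Borel membership relation.

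The answer is negative, already for very elementary classes. Let $\mathscr A$ consist of the graphs in $\mathbb R^2$ of all real polynomials, together with their complements. Then $\mathrm{VC}(\mathscr A\bmod\omega_1)=3$. Let $\mathscr Q$ be the function class of all polynomials mapping $[0,1]$ into $[0,1]$.

We set against MA the following form of Freiling's axiom of symmetry for null sets [12].

> **(F)** The square $[0,1]^2$ is not the union of a set whose vertical sections are all Lebesgue null and a set whose horizontal sections are all Lebesgue null.

For measurable sets this is Fubini's theorem. The full statement holds after adding $\aleph_2$ random reals to any model of ZFC. See [7, 12, 13] for its relation to Fubini theorems for non-measurable functions.

**Theorem 1.1.** *Each of the following statements is true under MA and false under (F). Each is therefore independent of ZFC, if ZFC is consistent.*

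1. *The concept class $\mathscr A$ is PAC learnable under non-atomic measures.*
2. *The function class $\mathscr Q$ is PAC learnable under the uniform distribution.*

*Under (F), both remain false for rules that may output hypotheses outside the class and need not depend measurably on the sample.*

This is not a defect of one particular dimension. Both axioms can be forced over any model. By Shoenfield absoluteness, no $\Sigma^1_2$ or $\Pi^1_2$ property of a code for a Borel-indexed class can be proved in ZFC to characterize learnability in the sense of [17].

It remains to see what ZFC does prove. Call a class *tame* if it is a countable union of families definable in one o-minimal expansion of the real field. Examples are $\mathscr A$, $\mathscr Q$, and the class of functions computed by $\tanh$ networks of all sizes [21].

Split the sample into a training half and a validation half. A rule is *PAC in the iterated sense* if, for most training halves, it succeeds for most validation halves. When the event of success is measurable, this is the ordinary PAC property.

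**Theorem 1.2 (ZFC).** *For a tame concept class $\mathscr C$, the following are equivalent.*

1. *$\mathscr C$ is PAC learnable in the iterated sense under non-atomic measures.*
2. *$\mathrm{VC}(\mathscr C\bmod\omega_1)<\infty$.*

For tame classes, then, an extra axiom is needed only to pass from an iterated integral to a double one. For curves we can say exactly when it is needed.

A *class of curves* is a non-empty class $\mathscr F$ of maps $\mathbb R\to\mathbb R^m$, any two of which agree at only finitely many points. Let $\Gamma(\mathscr F)$ consist of their graphs and the empty set. One always has $\mathrm{VC}(\Gamma(\mathscr F)\bmod\omega_1)=1$.

The *crossing dimension* $\mathrm{cr}(\mathscr F)$ is, informally, the largest $n$ for which $\mathscr F$ has two subfamilies with the following property. Every curve of the first meets every curve of the second in $n$ points, and these points can be slid independently along either curve by varying the other. Definition 6.1 makes this precise.

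**Theorem 1.3.** *Let $\mathscr F$ be a tame class of curves. Consider the following conditions.*

1. *$\Gamma(\mathscr F)$ is PAC learnable under non-atomic measures.*
2. *There are $n$ and a map $\Phi\colon(\mathbb R\times\mathbb R^m)^n\to\mathscr F$ such that, for every $f\in\mathscr F$ and every non-atomic probability measure $\nu$ on $\mathbb R$,*
$$\Phi\big((t_i,f(t_i))_{i\le n}\big)=f\quad\text{for }\nu^n\text{-almost all }t.$$
3. *$\mathrm{cr}(\mathscr F)<\infty$.*

*In ZFC, (3)⇒(2)⇒(1), with $n=\mathrm{cr}(\mathscr F)+1$. Under (F), the three conditions are equivalent. Under MA, (1) and (2) hold whatever the value of $\mathrm{cr}(\mathscr F)$.*

Polynomials have infinite crossing dimension. Recording the derivative along with the value brings the dimension down to zero, which has the following consequence.

**Corollary 1.4 (ZFC).** *Let $\mathscr F$ be a non-empty tame class of analytic functions $\mathbb R\to\mathbb R$, such as all polynomials or all $\tanh$ networks with one input. There is a map $\Phi\colon\mathbb R^3\to\mathscr F$ such that, for every $f\in\mathscr F$,*
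$$\Phi\big(t,f(t),f'(t)\big)=f\quad\text{for all but countably many }t.$$

That learnability can be independent of ZFC was discovered by Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [3], for the problem of estimating the maximum. Later examples concern proper multiclass learning [1] and deterministic proper learning from positive examples [4]. These results turn on cardinal arithmetic. Theorem 1.1 concerns ordinary classification and regression with continuous distributions, and both answers are compatible with $2^{\aleph_0}=\aleph_2$. A different question from [17] was recently settled by Campos, Fernandes and Rodrigues [6], who construct in ZFC a bad consistent rule for a class of VC dimension one. Their result does not address whether a good rule exists.

After fixing the setting, we examine the two classes under MA in Section 3 and under (F) in Section 4. Section 5 builds learning rules from a transcendence basis. Sections 6 and 7 treat the crossing dimension, and Section 8 assembles the proofs.

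## 2. The setting

We follow [17]. The domain $\Omega$ is a standard Borel space. A function class $\mathscr F$ consists of Borel functions $\Omega\to[0,1]$, and concepts are identified with their indicators. Measures are completed Borel probability measures, and $\|\cdot\|_1$ is the norm of $L^1(\mu)$.

A *learning rule* $\mathcal L$ maps labelled samples to elements of $\mathscr F$. It is required that, for every target $f\in\mathscr F$ and every admissible measure $\mu$, the error
$$\mathrm{err}(\sigma)=\|\mathcal L(\sigma,f{\restriction}\sigma)-f\|_1,\qquad\sigma\in\Omega^n,$$
be $\mu^n$-measurable. The rule is *PAC* under a family $\mathcal P$ of measures if, for every $\epsilon>0$,
$$\sup_{\mu\in\mathcal P}\ \sup_{f\in\mathscr F}\ (\mu^n)^*\{\sigma:\mathrm{err}(\sigma)>\epsilon\}\to0\quad\text{as }n\to\infty.\tag{2.1}$$
The star denotes outer measure. A class is *PAC learnable* if it has such a rule.

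An *unrestricted rule* is an arbitrary map from labelled samples to universally measurable functions $\Omega\to[0,1]$. Condition (2.1) makes sense for these too. We say that a rule *fails at accuracy $\epsilon$* on $\sigma$ if $\mathrm{err}(\sigma)>\epsilon$.

A map from labelled samples to $\mathscr F$ is *PAC in the iterated sense* if, for every $\epsilon>0$,
$$\sup_{\mu\in\mathcal P}\ \sup_{f\in\mathscr F}\ \int^*(\mu^n)^*\{\sigma':\mathrm{err}(\sigma,\sigma')>\epsilon\}\,d\mu^n(\sigma)\to0.\tag{2.2}$$
Here $(\sigma,\sigma')$ is a sample of size $2n$ and $\int^*$ is the upper integral. No measurability of the error is required.

We use the following facts from [17].

**(P1)** In ZFC: if $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$, then each countable subclass of $\mathscr C$ has VC dimension at most $d$ outside some countable set [17, Corollary 8.7].

**(P2)** In ZFC: if $\mathrm{VC}(\mathscr C\bmod\omega_1)\ge d$, then $\mathscr C$ shatters $d$ Borel sets, each carrying a non-atomic probability measure [17, Theorem 5.1 and Lemma 7.1].

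**(P3)** Under MA: if $\mathrm{VC}(\mathscr C\bmod\omega_1)\le d$, then $\mathscr C$ is PAC learnable under non-atomic measures, with a sample complexity bound depending only on $d$, the accuracy and the confidence [17, Corollaries 4.7 and 8.7].

The consistency of (F) is standard. After adding $\aleph_2$ random reals, there is a non-null set $X\subseteq[0,1]$ of size $\aleph_1$, and no $\aleph_1$ null sets cover $[0,1]$; see [2]. Suppose $[0,1]^2=A\cup B$, where $A$ has null vertical sections $A_x$. Choose $y\notin\bigcup_{x\in X}A_x$. The horizontal section of $B$ at $y$ contains $X$, so it is not null.

Finally, for $t\in\mathbb R^N$ and an injection $\iota\colon\{1,\dots,n\}\to\{1,\dots,N\}$, write $t_\iota=(t_{\iota(1)},\dots,t_{\iota(n)})$. If $N\ge n^2$, the number of such injections is at least
$$N^n\Big(1-\frac{n(n-1)}{2N}\Big)>\frac{N^n}2.\tag{2.3}$$

## 3. Revisiting the class of finite and cofinite sets

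The guiding example of [17] is the class of finite and cofinite sets. The class $\mathscr A$ is its analogue one dimension higher. A finite set is null for every non-atomic measure, whereas a curve is null for some and carries others.

**Lemma 3.1.** $\mathrm{VC}(\mathscr A\bmod\omega_1)=3$.

*Proof.* Three distinct horizontal lines are shattered. Horizontal lines realize the patterns with at most one 1, and their complements realize the rest.

Suppose that uncountable sets $A_1,\dots,A_4$ are shattered. The pattern $1100$ gives a graph $G$ containing $A_1\cup A_2$ or $A_3\cup A_4$, say the former. The pattern $1010$ gives a graph that contains one of $A_1,A_2$ and misses the other. But a polynomial graph sharing infinitely many points with $G$ equals $G$. ∎

The class $\mathscr Q$ is learned under MA by the well-ordering rule of [17].

**Lemma 3.2 (assuming MA).** *Let $\mathscr F$ be a non-empty class of Borel maps from an interval to $\mathbb R^m$, any two of which agree at only finitely many points. There is a map $\Phi$ into $\mathscr F$ such that $\Phi(t,f(t))=f$ almost surely, for every $f\in\mathscr F$ and every non-atomic distribution of $t$.*

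*Proof.* Well-order $\mathscr F$ in type at most $2^{\aleph_0}$. Let $\Phi(t,y)$ be the first $g$ with $g(t)=y$, and arbitrary if there is none. The points at which $f$ agrees with one of its predecessors form a set of size less than $2^{\aleph_0}$. Under MA such a set is null for every non-atomic measure, by the Martin–Solovay theorem [17, Theorem 4.1]. ∎

## 4. Learnability under Freiling's axiom

Lower bounds in learning theory are usually proved by drawing the target at random and applying Fubini's theorem. The rules of Section 2 need not be measurable as functions of the target, so that argument is unavailable. Remark 7.4 will show that its conclusion can be false even under (F).

Axiom (F) does apply when one sample has two explanations drawn *independently*. The next lemma expresses this. Its proof adapts the known use of the law of large numbers to derive strong Fubini theorems; cf. [7, 12].

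**Lemma 4.1 (assuming (F)).** *Let $X,Y,T$ be standard Borel probability spaces, and let $Q\subseteq X\times Y$ be a Borel set of measure $q$. Suppose we are given Borel sets $A_x\subseteq Y\times T$ of measure at most $\alpha$, for $x\in X$, and $B_y\subseteq X\times T$ of measure at most $\beta$, for $y\in Y$. Suppose that*
$$(y,t)\in A_x\quad\text{or}\quad(x,t)\in B_y\qquad\text{for all }(x,y)\in Q,\ t\in T.$$
*Then $q\le\alpha+\beta$.*

Nothing is assumed about how $A_x$ depends on $x$, or $B_y$ on $y$.

*Proof.* Let $u(x,y)$ be the measure of $\{t:(y,t)\in A_x\}$, and $v(x,y)$ the measure of $\{t:(x,t)\in B_y\}$. Then $u+v\ge1_Q$. Each function $u(x,\cdot)$ is Borel with mean at most $\alpha$, and each $v(\cdot,y)$ is Borel with mean at most $\beta$.

Define subsets of $X^{\mathbb N}\times Y^{\mathbb N}$ by
$$S_1=\Big\{\limsup_k\frac1k\sum_{i\le k}u(x_i,y_i)>\alpha\Big\},\qquad S_2=\Big\{\limsup_k\frac1k\sum_{i\le k}v(x_i,y_i)>\beta\Big\},$$
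$$S_3=\Big\{\frac1k\sum_{i\le k}1_Q(x_i,y_i)\not\to q\Big\}.$$
If $q>\alpha+\beta$, these three sets cover the product.

For a fixed sequence $(x_i)$, the variables $u(x_i,y_i)$ are independent and bounded. By the strong law of large numbers, all vertical sections of $S_1$ are null. Likewise all horizontal sections of $S_2$ are null.

The set $S_3$ is Borel and null, so its vertical sections are null outside a null set $X_0\subseteq X^{\mathbb N}$. Put $Z=X_0\times Y^{\mathbb N}$. Then $S_1\cup(S_3\setminus Z)$ has null vertical sections, $S_2\cup Z$ has null horizontal sections, and together they cover the product.

Both $X^{\mathbb N}$ and $Y^{\mathbb N}$ receive measure-preserving Borel maps from $[0,1]$. Pulling the cover back contradicts (F). ∎

Let $\mathscr A_k\subseteq\mathscr A$ be the subclass given by polynomials of degree at most $k$. As in the example of Dudley, Kulkarni, Richardson and Zeitouni [9], the difficulty below is that the learner does not know the measure.

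**Theorem 4.2 (assuming (F)).** *For every $n$ there is $k$ with the following property. For each unrestricted rule, there are $C\in\mathscr A_k$ and a non-atomic measure for which the rule, given $n$ examples, fails at accuracy $1/5$ with outer probability greater than $1/3$.*

*Proof.* Let $\lambda$ be the product of the uniform distribution on $[-1,1]$ and the standard Gaussian distribution on $\mathbb R$. For $a\in\mathbb R^k$ put
$$f_a=\sqrt{2/k}\,\sum_{j=1}^ka_jT_j,$$
where the $T_j$ are the Chebyshev polynomials, $T_j(\cos\theta)=\cos j\theta$. Give $\mathbb R^k$ the standard Gaussian measure. For $\theta,\theta'\in(0,\pi)$, the covariance of $f_a(\cos\theta)$ and $f_a(\cos\theta')$ is
$$\frac1k\sum_{j=1}^k\big(\cos j(\theta-\theta')+\cos j(\theta+\theta')\big).$$
As $k\to\infty$, this tends to $1$ if $\theta=\theta'$, and to $0$ otherwise.

Hence, for distinct $t_1,\dots,t_n\in(-1,1)$, the law of $(f_a(t_i))_{i\le n}$ tends to the standard Gaussian law in total variation. Now let the $t_i$ be independent and uniform on $[-1,1]$. By dominated convergence we can fix $k$ such that
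$$\text{the law of }\big(t_i,f_a(t_i)\big)_{i\le n}\text{ is within }1/10\text{ of }\lambda^n\text{ on every Borel set.}\tag{4.1}$$

Let $G_a$ be the graph of $f_a$. Let $\nu_a$ be the law of $(t,f_a(t))$ for uniform $t\in[-1,1]$, and put $\mu_a=(\nu_a+\lambda)/2$. This measure is non-atomic. Let $D_a^+$ and $D_a^-$ be the laws of an $n$-sample from $\mu_a$, labelled by $G_a$ and by its complement respectively.

Take $T=([-1,1]\times\{0,1\})^n$ with the uniform measure. For $a,b\in\mathbb R^k$ and $w=(t_i,e_i)_{i\le n}\in T$, let $S(a,b,w)$ be the labelled sample whose $i$th example is
$$\big((t_i,f_a(t_i)),1\big)\ \text{ if }e_i=1,\qquad\big((t_i,f_b(t_i)),0\big)\ \text{ if }e_i=0.$$
Fix $a$ and condition on the labels $e_i$. By (4.1), and because $\lambda(G_a)=0$, the law of $S(a,\cdot,\cdot)$ is within $1/10$ of $D_a^+$. Symmetrically, for fixed $b$, the law of $S(\cdot,b,\cdot)$ is within $1/10$ of $D_b^-$.

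Suppose that a rule $\mathcal L$ always fails with outer probability at most $1/3$. A hypothesis $h$ with $\int h\,d\lambda\ge1/2$ has error at least $1/4$ for the target $G_a$ under $\mu_a$. So, for every $a$, the set of labelled samples
$$\Sigma=\Big\{S:\int\mathcal L(S)\,d\lambda\ge1/2\Big\}$$
is contained in a Borel set $\Sigma_a^+$ with $D_a^+(\Sigma_a^+)\le1/3$.

A hypothesis with $\int h\,d\lambda<1/2$ has error at least $1/4$ for the complement of $G_b$ under $\mu_b$. So, for every $b$, the complement of $\Sigma$ is contained in a Borel set $\Sigma_b^-$ with $D_b^-(\Sigma_b^-)\le1/3$.

The Borel sets
$$A_a=\{(b,w):S(a,b,w)\in\Sigma_a^+\},\qquad B_b=\{(a,w):S(a,b,w)\in\Sigma_b^-\}$$
have measure at most $1/3+1/10<1/2$. They satisfy the covering hypothesis of Lemma 4.1 with $Q=\mathbb R^k\times\mathbb R^k$. This is a contradiction. ∎

**Remark 4.3.** The choice of $k$ used no extra axiom. By (P3), under MA the classes $\mathscr A_k$ share one sample complexity bound. So for large $k$, ZFC does not determine the sample complexity of $\mathscr A_k$ under non-atomic measures, although $\mathscr A_k$ is a semialgebraic family of finite VC dimension.

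For $\mathscr Q$ the measure is fixed. We will construct two independent random polynomials that are far apart and whose crossing points are almost uniformly distributed, given either one of them.

**Theorem 4.4 (assuming (F)).** *For every $n$ and every unrestricted rule, there is $f\in\mathscr Q$ for which the rule, given $n$ uniformly distributed examples, fails at accuracy $1/8$ with outer probability greater than $1/16$.*

*Proof.* Suppose that some rule has failure probability at most $1/16$ for all targets. Rescale the domain to $[0,N]$, where the integer $N\ge n^2$ is chosen below. Norms refer to the uniform probability measure.

*Step 1: a piecewise trigonometric model.* For $a\in[0,1]^N$, put $F_a(t)=\cos2\pi(t-2a_j)$ on $(j-1,j)$. On that interval,
$$F_a(t)-F_b(t)=2\sin2\pi(t-a_j-b_j)\,\sin2\pi(a_j-b_j).$$
Therefore
$$\|F_a-F_b\|_1=\frac4{\pi N}\sum_{j=1}^N|\sin2\pi(a_j-b_j)|.$$
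For uniform $(a,b)$, this is an average of independent identically distributed variables with mean $8/\pi^2>3/4$.

Consider the open set of $(a,b)\in(0,1)^{2N}$ such that $\|F_a-F_b\|_1>3/4$ and, for all $j$, both $a_j+b_j\ne1$ and $\sin2\pi(a_j-b_j)\ne0$. For large $N$ its measure exceeds $1/2$. Fix such an $N$. Inside this open set, choose a finite union $Q$ of pairwise disjoint closed cubes, still of measure greater than $1/2$.

For $(a,b)\in Q$, the point
$$\tau_j(a,b)=j-1+\{a_j+b_j\}$$
is a simple zero of $F_a-F_b$ in $(j-1,j)$; the braces denote the fractional part. The maps $(a,b)\mapsto(a,\tau(a,b))$ and $(a,b)\mapsto(b,\tau(a,b))$ are injective on $Q$. On each cube they are affine with determinant $\pm1$.

*Step 2: passage to polynomials.* For large $k$, choose smooth functions $\chi_j\colon[0,N]\to[0,1]$ supported in $(j-1,j)$ and equal to $1$ on $[j-1+1/k,\,j-1/k]$. Choose polynomials $u_j,v_j$ within $1/k$ of $\chi_j(t)\cos2\pi t$ and $\chi_j(t)\sin2\pi t$ in the $C^1$ norm. Put
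$$P_a=\sum_{j=1}^N\big(u_j\cos4\pi a_j+v_j\sin4\pi a_j\big).$$
Then $|P_a|\le1+2N/k$. As $k\to\infty$, we have $\|P_a-F_a\|_1\to0$ uniformly in $a$. Moreover, $P_a(t)\to F_a(t)$ in $C^1$ as functions of $(a,t)$, on compact sets avoiding integer values of $t$.

By the implicit function theorem and compactness of $Q$, for large $k$ the polynomial $P_a-P_b$ has zeros $\theta_j(a,b)\in(j-1,j)$ such that $\theta\to\tau$ in $C^1(Q)$. Fix $k$ so large that:

- (i) every $f_a=1/2+P_a/3$ takes its values on $[0,N]$ in $[0,1]$;
- (ii) $\|f_a-f_b\|_1>1/4$ for all $(a,b)\in Q$;
- (iii) the maps $(a,b)\mapsto(a,\theta(a,b))$ and $(a,b)\mapsto(b,\theta(a,b))$ are injective on $Q$, with Jacobians at least $1/2$ in absolute value.

For (iii), a small $C^1$ perturbation of an invertible affine map is injective on a cube. The images of distinct cubes stay disjoint, since before the perturbation they were disjoint compact sets.

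*Step 3: the two explanations.* Let $Z_a\subseteq[0,N]^n$ be a Borel set of probability at most $1/16$ containing the samples on which the rule fails for $f_a$. Let $T$ be the set of injections $\{1,\dots,n\}\to\{1,\dots,N\}$, with the uniform measure.

If $t$ is uniform on $\prod_j(j-1,j)$ and $\iota\in T$ is independent of $t$, then by (2.3) the law of $t_\iota$ is at most twice the uniform law on $[0,N]^n$. By (iii) and a change of variables, the sets
$$A_a=\{(b,\iota):(a,b)\in Q,\ \theta(a,b)_\iota\in Z_a\},\qquad B_b=\{(a,\iota):(a,b)\in Q,\ \theta(a,b)_\iota\in Z_b\}$$
have measure at most $2\cdot2/16=1/4$.

For $(a,b)\in Q$, the targets $f_a$ and $f_b$ label the sample $\theta(a,b)_\iota$ identically. By (ii), the rule fails on this sample for at least one of them. Lemma 4.1 now bounds the measure of $Q$ by $1/2$, a contradiction. ∎

## 5. VC dimension and transcendence bases

In this section and the next we work in ZFC.

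Let $\mathcal R$ be an o-minimal expansion of the ordered field $\mathbb R$: every definable subset of $\mathbb R$ is a finite union of points and intervals. A tame class is a countable union of families
$$\{F(\cdot,w):w\in W\},\tag{5.1}$$
with $F$ and $W$ definable. We allow vector-valued $F$. Only countably many symbols and parameters are involved, so we may assume that the language is countable and that each $F$ and $W$ is definable without parameters.

Write $\mathrm{dcl}(A)$ for the set of reals definable with parameters from $A$. A tuple is *generic over $A$* if none of its coordinates is definable from $A$ and the remaining coordinates. For the real field without further structure, this is algebraic independence over $\mathbb Q(A)$. We need the following standard facts [8, 18].

**(O1)** Definable sets and maps are Borel. If $A$ is countable, so is $\mathrm{dcl}(A)$. Every finite $A$-definable subset of $\mathbb R$ lies in $\mathrm{dcl}(A)$.

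**(O2)** The operator $\mathrm{dcl}$ is a pregeometry. In particular there is a *basis* $B\subseteq\mathbb R$: every real lies in $\mathrm{dcl}(I)$ for some finite $I\subseteq B$, and for $J\subseteq B$, every tuple of distinct elements of $B\setminus J$ is generic over $J$.

**(O3)** If $a$ is generic over $A$, then every $A$-definable set containing $a$ is a neighbourhood of $a$. Every $A$-definable map defined at $a$ is $C^1$ near $a$.

Fix a basis $B$. Using such bases in place of the Continuum Hypothesis is familiar from partition problems for Euclidean spaces; see Schmerl [19].

For a tame class $\mathscr F$ and a finite $I\subseteq B$, let $\mathscr F_I$ consist of the members of the families (5.1) whose parameter $w$ has all its coordinates in $\mathrm{dcl}(I)$. These subclasses are countable, increase with $I$, and exhaust $\mathscr F$.

The next lemma is a form of the Freese–Nation interpolation property from the theory of Boolean algebras [15].

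**Lemma 5.1.** *Let $I,J\subseteq B$ be finite and let $f\in\mathscr F_I$. Suppose that all coordinates of the labelled sample $(x_i,f(x_i))_{i\le n}$ lie in $\mathrm{dcl}(J)$. Then some $g\in\mathscr F_{I\cap J}$ agrees with $f$ on the sample.*

*Proof.* We may assume that $I\not\subseteq J$. Let $a$ enumerate $I\setminus J$. Write $f=F(\cdot,\varphi(a))$, where $\varphi$ is definable over $I\cap J$ and $\varphi(a)\in W$. Put $y_i=f(x_i)$. The set
$$\{a':\varphi(a')\in W\text{ and }F(x_i,\varphi(a'))=y_i\text{ for all }i\}$$
is definable over $J$ and contains $a$, which is generic over $J$. By (O3) it contains a rational point $a'$. Take $g=F(\cdot,\varphi(a'))$. ∎

Thus some consistent hypothesis belongs both to a countable class determined by the target and to a countable class determined by the sample. Uniform convergence on the first class makes this hypothesis accurate. The learner can search the second class.

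**Theorem 5.2.** *A tame concept class $\mathscr C$ with $\mathrm{VC}(\mathscr C\bmod\omega_1)=d<\infty$ is PAC learnable in the iterated sense under non-atomic measures.*

*Proof.* Fix an enumeration of each non-empty $\mathscr C_J$. For every sample $\sigma$, choose a finite $J=J(\sigma)\subseteq B$ such that $\mathscr C_J\ne\emptyset$ and the coordinates of $\sigma$ lie in $\mathrm{dcl}(J)$. On the labelled sample $(\sigma,\sigma')$, return the first member of $\mathscr C_{J(\sigma)}$ making the fewest errors on $\sigma'$.

Fix a target $C\in\mathscr C_I$ and a non-atomic $\mu$. For any countable $\mathscr D\subseteq\mathscr C$, fact (P1) shows that $\{D\triangle C:D\in\mathscr D\}$ has VC dimension at most $d$ outside a null set. The Vapnik–Chervonenkis theorem therefore gives $s(\epsilon,\delta,d)$ such that, for $n\ge s(\epsilon,\delta,d)$, with probability at least $1-\delta$,
$$|\mu(D\triangle C)-\mu_n(D\triangle C)|\le\epsilon\quad\text{for all }D\in\mathscr D.\tag{5.2}$$
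Here $\mu_n$ is the empirical measure.

Let $G$ be the Borel set of samples $\sigma$ satisfying (5.2) for $\mathscr D=\mathscr C_I$. Fix $\sigma\in G$ and put $J=J(\sigma)$. Lemma 5.1 gives $D\in\mathscr C_{I\cap J}$ agreeing with $C$ on $\sigma$. Since $D\in\mathscr C_I$, we have $\mu(D\triangle C)\le\epsilon$.

With probability at least $1-\delta$, the sample $\sigma'$ satisfies (5.2) for $\mathscr D=\mathscr C_J$. In that case $D\in\mathscr C_J$ has empirical error at most $2\epsilon$ on $\sigma'$, so the output has true error at most $3\epsilon$. The upper integral in (2.2), at accuracy $3\epsilon$, is thus at most $2\delta$. ∎

The converse is the usual counting argument, which survives the loss of measurability.

**Lemma 5.3.** *If $\mathrm{VC}(\mathscr C\bmod\omega_1)=\infty$, then $\mathscr C$ is not PAC learnable in the iterated sense under non-atomic measures.*

*Proof.* Fix $n$ and a rule. Given $d$, let $\mu$ be the average of the $d$ measures provided by (P2). By Hoeffding's inequality, a Hamming ball of radius $d/4$ in $\{0,1\}^d$ has at most $2^de^{-d/8}$ elements. So there are $M\ge e^{d/8}$ concepts at pairwise $L^1(\mu)$-distance at least $1/4$.

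A sample of size $2n$ has at most $4^n$ labellings. On each sample, the rule therefore fails at accuracy $1/9$ for at least $M-4^n$ of these concepts. Iterated upper integrals are subadditive, so for one of the concepts the integral in (2.2) is at least $1-4^n/M$. Let $d\to\infty$. ∎

The next result explains why $\mathscr A$ had to contain complements. It is related to the theorem of Erdős and Hajnal that graphs without large complete bipartite subgraphs have countable colouring number [11].

**Proposition 5.4.** *For every tame class of curves $\mathscr F$, there is an unrestricted rule for $\Gamma(\mathscr F)$ which is PAC under non-atomic measures. It has Borel hypotheses and measurable error.*

*Proof.* If there is no positive example, return $\emptyset$. Otherwise let $(t,y)$ be the first one, and choose a finite $J\subseteq B$ such that its coordinates lie in $\mathrm{dcl}(J)$. Return the union of the graphs of all $g\in\mathscr F_J$ with $g(t)=y$.

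Let the target be the graph of $f\in\mathscr F_I$, and suppose a positive example occurs. Almost surely $t\notin\mathrm{dcl}(I)$. Lemma 5.1 gives $g\in\mathscr F_{I\cap J}$ with $g(t)=f(t)$. If $g\ne f$, then $t\in\mathrm{dcl}(I)$ by (O1). Hence $f\in\mathscr F_J$, and the output contains the target.

Only countably many graphs have positive $\mu$-measure, since their pairwise intersections are null. Those other than the target meet it in a countable set, which $(t,y)$ almost surely avoids. So the output is almost surely the target together with countably many null sets.

The error is therefore almost surely zero if a positive example occurs, and equals the measure of the target otherwise. It exceeds $\epsilon$ with probability at most $(1-\epsilon)^n$. ∎

In particular, when hypotheses outside the class are allowed, ZFC proves that polynomial graphs are learnable. Exchanging labels gives the same for their complements. By Theorem 4.2, it does not prove that the union of these two classes is learnable.

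## 6. Crossing dimension

Let $\mathscr F$ be a tame class of curves. A *definable subfamily* indexed by $U$ is a family $f_a=F(\cdot,\varphi(a))$, $a\in U$, with $F,W$ as in (5.1) and $\varphi\colon U\to W$ definable with parameters.

**Definition 6.1.** An *$n$-grid* in $\mathscr F$ consists of non-empty bounded open boxes $U,V$ in Euclidean spaces, definable subfamilies $(f_a)_{a\in U}$ and $(g_b)_{b\in V}$, and a definable $C^1$ map $\tau\colon U\times V\to\mathbb R^n$, such that for all $(a,b)\in U\times V$:

- (a) $f_a\ne g_b$;
- (b) $f_a$ and $g_b$ agree at $\tau_1(a,b),\dots,\tau_n(a,b)$;
- (c) both $\partial\tau/\partial a$ and $\partial\tau/\partial b$ have rank $n$.

The *crossing dimension* $\mathrm{cr}(\mathscr F)$ is the supremum of those $n\ge1$ for which an $n$-grid exists, or $0$ if there is none.

The two rulings of a doubly ruled surface are the model for a $1$-grid. The existence of an $n$-grid is a countable disjunction of first-order statements about $\mathcal R$. For semialgebraic classes, Tarski's transfer principle therefore shows that the crossing dimension is unchanged by forcing.

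For each $f\in\mathscr F$, fix a finite $I(f)\subseteq B$ with $f\in\mathscr F_{I(f)}$. Say that $f$ *claims* the tuple $(t_i,y_i)_{i\le n}$ if $y_i=f(t_i)$ for all $i$ and $t=(t_1,\dots,t_n)$ is generic over $I(f)$.

**Lemma 6.2.** *If two distinct curves claim the same $n$-tuple, where $n\ge1$, then $\mathscr F$ has an $n$-grid.*

*Proof.* Let $f$ and $g$ be the curves, and put $I=I(f)$, $J=I(g)$, $E=I\cap J$. Let $a^0$ enumerate $I\setminus J$ and let $b^0$ enumerate $J\setminus I$.

The set $\{f=g\}$ is finite and definable over $I\cup J$, so all $t_i$ lie in $\mathrm{dcl}(I\cup J)$. Since $t$ is generic over $I$ and over $J$, both $a^0$ and $b^0$ are non-empty. There are maps $\varphi,\psi,\tau$ definable over $E$, and families $(F,W)$, $(G,W')$ as in (5.1), with
$$f=F(\cdot,\varphi(a^0)),\qquad g=G(\cdot,\psi(b^0)),\qquad t=\tau(a^0,b^0),$$
where $\varphi(a^0)\in W$ and $\psi(b^0)\in W'$. Put $f_a=F(\cdot,\varphi(a))$ and $g_b=G(\cdot,\psi(b))$.

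The tuple $(a^0,b^0)$ is generic over $E$, so $\tau$ is $C^1$ near it. Consider the set of pairs $(a,b)$ such that:

- $\varphi(a)\in W$ and $\psi(b)\in W'$;
- conditions (a) and (b) hold at $(a,b)$;
- $\tau$ is $C^1$ near $(a,b)$, and its two partial Jacobian matrices have the same ranks as at $(a^0,b^0)$.

This set is definable over $E$ and contains $(a^0,b^0)$. By (O3), it contains an open box $U\times V$ with rational endpoints around that point.

The set $\tau(\{a^0\}\times V)$ is definable over $I$ and contains $t$. As $t$ is generic over $I$, this set has non-empty interior in $\mathbb R^n$. If the rank of $\partial\tau/\partial b$ were less than $n$, the constant rank theorem would make it Lebesgue null. So the rank is $n$. The same argument over $J$ applies to $\partial\tau/\partial a$. ∎

**Theorem 6.3.** *If $n>\mathrm{cr}(\mathscr F)$, there is a map $\Phi$ into $\mathscr F$ such that $\Phi((t_i,f(t_i))_{i\le n})=f$ whenever $t$ is generic over $I(f)$. This map satisfies condition (2) of Theorem 1.3.*

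*Proof.* Let $\Phi$ return the curve claiming its argument, and a fixed curve if there is none. It is well defined by Lemma 6.2.

By (O1), the tuples that are not generic over $I(f)$ are covered by countably many sets on each of which one coordinate is a Borel function of the others. By Fubini's theorem, these Borel sets are $\nu^n$-null for every non-atomic $\nu$. ∎

**Lemma 6.4.** *Condition (2) of Theorem 1.3 implies that $\Gamma(\mathscr F)$ is PAC learnable under non-atomic measures. Any sample size $s\ge8\epsilon^{-1}(n+\ln(1/\delta))$ gives accuracy $\epsilon$ with confidence $1-\delta$.*

*Proof.* If there are at least $n$ positive examples, apply $\Phi$ to the first $n$ and return the graph of the result. Otherwise return $\emptyset$.

Let $C$ be the target and $p=\mu(C)$. If $p=0$, the error is almost surely zero. If $p>0$, condition on the labels. The positive examples are then independent, and their first coordinates have a common non-atomic law.

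So, almost surely, the error is zero when there are at least $n$ positive examples and is $p$ otherwise. In particular it is measurable. For $p>\epsilon$, the Chernoff bound shows that fewer than $n$ positive examples occur with probability at most $e^{-sp/8}\le\delta$. ∎

## 7. Finiteness of crossing dimension as a necessary condition

**Theorem 7.1 (assuming (F)).** *Suppose that $\mathscr F$ has an $N$-grid with $N\ge n^2$. For every rule with values in $\Gamma(\mathscr F)$, there are a target and a non-atomic measure for which the rule, given $n$ examples, has error $1$ with outer probability greater than $1/4$.*

*Proof.* Suppose that some rule contradicts the statement. For $f\in\mathscr F$, let $Z_f$ be the set of $t\in\mathbb R^n$ such that, on the positive examples $(t_i,f(t_i))_{i\le n}$, the rule does not return the graph of $f$.

Under a non-atomic measure carried by that graph, every other concept has error $1$. Hence $(\nu^n)^*(Z_f)\le1/4$ for every non-atomic $\nu$ on $\mathbb R$.

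Choose a Borel set $H_f\supseteq Z_f$ such that every measurable subset of $H_f\setminus Z_f$ is Lebesgue null. Then
$$\nu^n(H_f)\le1/4\quad\text{for every absolutely continuous }\nu.\tag{7.1}$$

Let $E_f$ be the set of $t\in\mathbb R^N$ such that, for some injection $\iota$, the point $t_\iota$ belongs to $H_f$ but is not a density point of $H_f$. By the Lebesgue density theorem, $E_f$ is null.

Let $t\notin E_f$. Apply (7.1) to the average of the uniform distributions on the $N$ intervals $[t_j-r,t_j+r]$. As $r\to0$, each injection with $t_\iota\in H_f$ contributes $N^{-n}$ in the limit. Hence
$$\#\{\iota:t_\iota\in H_f\}\le N^n/4.\tag{7.2}$$

Now take the grid, and suppose that $t=\tau(a,b)$ lies outside $E_{f_a}\cup E_{g_b}$. By (7.2) and (2.3), some injection $\iota$ has $t_\iota\notin H_{f_a}\cup H_{g_b}$. The curves $f_a$ and $g_b$ produce the same positive examples at $t_\iota$. The rule must then return the graph of each of them, which contradicts $f_a\ne g_b$.

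Thus every $(a,b)\in U\times V$ satisfies $\tau(a,b)\in E_{f_a}$ or $\tau(a,b)\in E_{g_b}$. Preimages of null sets under $C^1$ submersions are null. So the sets
$$\{b:\tau(a,b)\in E_{f_a}\}\qquad\text{and}\qquad\{a:\tau(a,b)\in E_{g_b}\}$$
are contained in Borel null sets, for every $a$ and every $b$ respectively. This contradicts Lemma 4.1, with $Q=U\times V$, a one-point space $T$, and $\alpha=\beta=0$. ∎

Both sides of the dichotomy occur.

**Example 7.2.** *Polynomials have infinite crossing dimension.*

Put $q(t)=\prod_{i=1}^n(t-i)$. For $a\in\mathbb R^n$, let $\ell_a$ be the polynomial of degree less than $n$ with $\ell_a(i)=a_i$. Take $f_a=q+\ell_a$ and $g_b=\ell_b$; these are distinct because their degrees differ.

Near $(a,b)=(0,0)$, the polynomial $f_a-g_b$ has a simple root $\tau_i(a,b)$ near each $i$, and $\tau$ is smooth and semialgebraic. At the origin, $\partial\tau/\partial b=-\partial\tau/\partial a$ is diagonal with entries $1/q'(i)$. Small boxes around the origin therefore give an $n$-grid.

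**Example 7.3.** *If $\mathscr F$ is a non-empty tame class of analytic functions $\mathbb R\to\mathbb R$, then $\widehat{\mathscr F}=\{(f,f'):f\in\mathscr F\}$ is a tame class of curves of crossing dimension zero.*

This lift is the one used in incidence geometry to count tangencies; see Ellenberg, Solymosi and Zahl [10]. It is tame because differentiation is definable. The agreement set of two distinct definable analytic functions contains no interval, so it is finite.

Suppose that $(f_a,f_a')$, $(g_b,g_b')$ and $\tau$ form a $1$-grid. The map $(a,b)\mapsto(b,\tau(a,b))$ is a submersion, so its image is open. The definable function $G(b,t)=g_b(t)$ is $C^1$ on a dense open set [8]. After shrinking $U$ and $V$, we may assume that $G$ is $C^1$ on this image, which we call $O$.

Differentiate the identity $f_a(\tau(a,b))=G(b,\tau(a,b))$ with respect to $b$:
$$f_a'(\tau)\,\frac{\partial\tau}{\partial b}=\frac{\partial G}{\partial b}(b,\tau)+g_b'(\tau)\,\frac{\partial\tau}{\partial b}.$$
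Since $f_a'(\tau)=g_b'(\tau)$, we obtain $\partial G/\partial b=0$ on $O$.

Choose an open box $V'\times T\subseteq O$. The functions $g_b$, $b\in V'$, agree on the interval $T$, so they all equal one function $g$. For fixed $a$, the map $\tau(a,\cdot)$ then sends $V'$ into the finite set $\{f_a=g\}$. This contradicts condition (c).

So there is no $1$-grid. Dropping coordinates of $\tau$ turns any grid into a $1$-grid, and hence there is no grid at all.

**Remark 7.4.** Let $\mathscr F$ be the class of polynomials. By Section 6, ZFC proves that $\Gamma(\widehat{\mathscr F})$ is PAC learnable under non-atomic measures. Yet no rule whose output coefficients are universally measurable functions of the sample can learn it.

Indeed, draw $f$ of degree at most $2n$ with independent Gaussian coefficients, and draw $n$ points uniformly from $[0,1]$. Given the values of $f$ and $f'$ at these points, the conditional law of $f$ is non-atomic. A measurable rule therefore returns $f$ with probability zero. By Fubini's theorem, it has error $1$ almost surely for almost every target.

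## 8. Proofs of the results from the Introduction

### 8.1. Theorem 1.1

Under MA, statement (1) follows from Lemma 3.1 and (P3). Statement (2) follows from Lemma 3.2, applied to the first example; the error is almost surely zero and hence measurable.

Under (F), Theorems 4.2 and 4.4 refute the two statements, even for unrestricted rules. ∎

The class $\mathscr A$ is indexed by finite coefficient sequences and one additional bit, with a Borel membership relation. It is therefore image admissible Souslin, and the question from [17] has a negative answer.

### 8.2. Theorem 1.2

(1)⇒(2) is Lemma 5.3, and (2)⇒(1) is Theorem 5.2. ∎

### 8.3. Theorem 1.3 and Corollary 1.4

(3)⇒(2) is Theorem 6.3, and (2)⇒(1) is Lemma 6.4. Under (F), (1)⇒(3) follows from Theorem 7.1. Under MA, Lemma 3.2 gives (2) with $n=1$, and hence (1).

For the corollary, apply Theorem 6.3 with $n=1$ to the class in Example 7.3. The exceptional values of $t$ lie in the definable closure of a finite set, which is countable. ∎

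## 9. Conclusion and open problems

With learning rules defined as in [17], the answer to Vidyasagar's problem depends on the axioms of set theory, even for polynomial curves. For tame classes, VC dimension modulo countable sets characterizes learning in the iterated sense in ZFC. For semialgebraic classes of curves, ordinary learnability obeys a dichotomy. If the crossing dimension is finite, the class is learnable in every forcing extension. Otherwise it is learnable in some extensions and not in others.

We have obtained this dichotomy only for curves. Is there a geometric parameter that plays the same role for all tame concept classes? If hypotheses outside the class are allowed, Proposition 5.4 and Theorem 4.2 show that its finiteness could not be preserved by unions of two classes.

Does Theorem 1.2 extend to all image admissible Souslin classes? The graphs of all real-analytic functions are a natural test case, since Lemma 5.1 does not apply to them. We also do not know whether ZFC proves Corollary 1.4 for all real-analytic functions.

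Finally, each statement in Theorem 1.1 follows from MA and implies the failure of (F). Is either equivalent to a familiar statement about null sets?
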